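# An exact criterion for root-n estimation of convolutions over smoothness classes in weighted L₁-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under moment conditions on a density $f$ and its square, the convolution $g=f*f$ can be estimated at the root-n rate in weighted $L_1$-norms, with a Gaussian limit, if $g$ is Hölder in that norm with exponent above $1/2$. We replace the moment conditions by the integrability condition needed for this limit to exist, and determine how much smoothness is then required. For the class defined by a modulus of continuity $\omega$ for $f$, in an $L_2$-type norm, and a modulus $\eta$ for $g$, we give an explicit sequence of integrals $J_n(\omega,\eta)$. Root-n consistency throughout the class is attainable if and only if $J_n$ is bounded. Convergence in distribution at this rate is attainable if and only if $J_n\to0$. One bias-corrected kernel estimator covers all attainable cases. In particular, a logarithmic modulus for $f$ with exponent above $1/2$ suffices, and so does the Hölder exponent $1/2$ for $g$. Both thresholds are sharp.

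## 1. Introduction

Suppose we observe independent real random variables $X_1,\dots,X_n$ with common density $f$ and want to estimate the density $g=f*f$ of $X_1+X_2$. The standard estimator is due to Frees (1994). For a density $k$, a bandwidth $b$ and $k_b(x)=k(x/b)/b$, it is
$$\hat g_b(x)=\binom n2^{-1}\sum_{i<j}k_b(x-X_i-X_j),\qquad x\in\mathbb R.$$
Frees (1994), and Saavedra and Cao (2000) for a related estimator, obtained pointwise root-n rates. Schick and Wefelmeyer (2004) proved functional limit theorems. Our starting point is the main theorem of Schick and Wefelmeyer (2007). We first discuss the unweighted norm. Put
$$\eta_g(t)=\sup_{|s|\le t}\int|g(x-s)-g(x)|\,dx,$$
and write $\mathbb G$ for a centered Gaussian process with the covariance of $2f(\cdot-X_1)$. The following version covers all densities to which their theorem applies in $L_1$.

**THEOREM 1** (Schick and Wefelmeyer, 2007). *Suppose that*
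$$\int(1+|x|)^\alpha\big(f(x)+f^2(x)\big)\,dx<\infty\tag{1.1}$$
*for some $\alpha>1$, and that $\eta_g(t)=O(t^\gamma)$ for some $\gamma>1/2$. Take $b=(\log n)/n$ and a bounded $k$ with mean zero and finite variance. Then $\sqrt n(\hat g_b-g)$ converges in distribution in $L_1$ to $\mathbb G$.*

Giné and Mason (2007, Theorem 3) treat the centered process $\sqrt n(\hat g_b-E\hat g_b)$ in $L_1$. They require $nb\to\infty$, a moment of order greater than one, and integrability of $(f^2*f)^{1/2}$. The bias must still be controlled by smoothness assumptions. Nickl (2009) gives general conditions for limit theorems for convolutions of density estimators, and Söhl (2015) verifies them for the Grenander estimator. Chesneau, Comte and Navarro (2013) study adaptive rates in $L_2$. We know of no earlier root-n result in $L_1$ under merely logarithmic smoothness, and of no necessary and sufficient smoothness condition.

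We construct an estimator $\hat g$ by adding a nonlinear bias correction to the kernel estimator. It uses no information about $f$. The next two theorems are special cases of our results.

**THEOREM 2.** *Suppose that (1.1) holds for some $\alpha>1$ and that*
$$\int(1+|x|)^\alpha\big(f(x-t)-f(x)\big)^2dx=O\big((\log(1/|t|))^{-2\beta}\big),\qquad t\to0.$$
*If $\beta>1/2$, then $\sqrt n(\hat g-g)$ converges in distribution in $L_1$ to $\mathbb G$. If $\beta=1/2$, no estimator is root-n consistent in $L_1$ for all such $f$.*

**THEOREM 3.** *Suppose that (1.1) holds for some $\alpha>1$ and that $\eta_g(t)=O(t^\gamma)$. If $\gamma\ge1/2$, then $\sqrt n(\hat g-g)$ converges in distribution in $L_1$ to $\mathbb G$. If $0<\gamma<1/2$, no estimator is root-n consistent in $L_1$ for all such $f$.*

In general, smoothness of $f$ can be traded against smoothness of $g$. If $\omega$ and $\eta$ bound their moduli of continuity, the deciding quantity is
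$$J_n(\omega,\eta)=\int_{e^{-n}}^{1/n}\mathbf 1\big[\eta(t)>n^{-1/2}\big]\,\omega^2(t)\,\frac{dt}{t}.\tag{1.2}$$
Our limit theorems concern a fixed density. Correspondingly, the lower bounds produce, for each estimator, a fixed density in the class at which it fails. The estimator $\hat g$ may involve exponentially many Fourier coefficients, and we make no claim about computational cost.

The construction combines several known devices. Thresholding goes back to Donoho and Johnstone (1994), and thresholds that grow with the frequency appear in Delyon and Juditsky (1996). For thresholding of empirical characteristic functions see Ammous, Dedecker and Duval (2023). We use the local Fourier expansions of Daubechies, Grossmann and Meyer (1986), a one-step correction of the type in Bickel and Ritov (1988), and the minimum distance selection of Yatracos (1985) and Devroye and Lugosi (2001). The lower bounds use complex Riesz products as in Salem and Zygmund (1947), here with random frequencies.

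Section 2 defines the estimator and gives the general results for weighted norms. Section 3 bounds the error of thresholding. Section 4 proves the lower bounds.

## 2. The main result

Throughout, the weight $V$ satisfies the assumption of Schick and Wefelmeyer (2007).

**ASSUMPTION 1.** The function $V$ is continuous at $0$, and $V(0)=1$. Moreover, $V(x+y)\le V(x)V(y)$ and $V(sx)\le V(x)$ for $x,y\in\mathbb R$ and $|s|\le1$.

Let $L_V$ be the space with norm $\|h\|_V=\int V|h|$, and let $\|\cdot\|_p$ be the usual $L_p$-norm. We have $V\ge1$, $\|h_1*h_2\|_V\le\|h_1\|_V\|h_2\|_V$, and $V(x)\le V(c)V(y)$ if $|x-y|\le c$. In Sections 2 and 3, constants $C$ depend only on $V$ and on a fixed function $\chi$ introduced below. Constants $C_f$ may also depend on $f$.

Our only integrability requirement is
$$\int V(x)\,\big(f^2*f(x)\big)^{1/2}dx<\infty.\tag{I}$$
If $g\in L_V$, then (I) is necessary for $\mathbb G$ to exist in $L_V$, because $E\|\mathbb G\|_V$ is a multiple of $\int V(f^2*f-g^2)^{1/2}$.

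For $j\in\mathbb Z$ put $I_j=(j-1,j+1)$ and $v_j=V(j)$, and define the amalgam norm
$$\|h\|_A=\sum_jv_j\|h\mathbf 1_{I_j}\|_2.$$
The Cauchy–Schwarz inequality gives, for $\alpha>1$,
$$\|h\|_V\le C\|h\|_A,\qquad\|h\|_A^2\le C_\alpha\int(1+|x|)^\alpha V^2(x)h^2(x)\,dx.\tag{2.1}$$
Write $p_j=\int_{I_j}f$, $q_j=\|f\mathbf 1_{I_j}\|_2$ and $\Pi=\|f^{1/2}\|_A=\sum_jv_j\sqrt{p_j}$.

**LEMMA 1.** *For measurable $h$ we have $\int V(h^2*f)^{1/2}\le C\Pi\|h\|_A$. Condition (I) holds if and only if $\Pi$ and $\|f\|_A$ are finite.*

PROOF. The function $(h^2\mathbf 1_{I_i})*(f\mathbf 1_{I_j})$ has integral $\|h\mathbf 1_{I_i}\|_2^2\,p_j$. It vanishes outside an interval of length 4 on which $V\le Cv_iv_j$. Its square root therefore has $V$-norm at most $Cv_iv_j\|h\mathbf 1_{I_i}\|_2\sqrt{p_j}$. Summing over $i,j$ proves the inequality, and the choice $h=f$ proves the "if" part.

Conversely, take a bounded set $B$ of measure $|B|>0$ on which $f\ge c>0$. Then $f^2*f$ dominates both $c^2f*\mathbf 1_B$ and $cf^2*\mathbf 1_B$. Let $h\ge0$ be bounded and $m_j=\int_{I_j}h$. The function $(h\mathbf 1_{I_j})*\mathbf 1_B$ is at most $m_j$ and has integral $|B|m_j$. Hence its square root has integral at least $|B|\sqrt{m_j}$. Its support is within a fixed distance of $j$, so
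$$\sum_jv_j\sqrt{m_j}\le C_B\int V(h*\mathbf 1_B)^{1/2}.$$
Monotone convergence extends this to $h=f$ and $h=f^2$. □

Let $P$ be the law of $X_1$. If $\mathbb P$ is the empirical measure of $m$ of the observations, then under (I) a pointwise variance bound and Lemma 1 give
$$E\|h*(\mathbb P-P)\|_V\le C\Pi m^{-1/2}\|h\|_A.\tag{2.2}$$
For $0<t\le1$ define
$$\omega_f(t)=\sup_{|s|\le t}\|f(\cdot-s)-f\|_A,\qquad\eta_g(t)=\sup_{|s|\le t}\|g(\cdot-s)-g\|_V.$$
Under (I), dominated convergence shows that $\omega_f(t)\to0$ as $t\to0$, and (2.1) shows that $\eta_g\le C_f\omega_f$.

From now on $k$ is the uniform density on $[-1,1]$. With $\mathbb P_n$ the empirical measure of the full sample, set
$$a=n^{-1/2},\qquad Dh=h-h*k_a,\qquad\mathbb H_n=f*(\mathbb P_n-P).$$
The bias of $\hat g_a$ is $-Dg$. The next lemma, which follows the argument of Schick and Wefelmeyer (2007), shows that this bias is the only obstacle.

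**LEMMA 2.** *Under (I), $2\sqrt n\,\mathbb H_n$ converges in distribution in $L_V$ to $\mathbb G$, and*
$$\|\hat g_a+Dg-g-2\mathbb H_n\|_V=o_p(n^{-1/2}).$$

PROOF. A centered random element $Z$ of $L_1(\mu)$ satisfies the central limit theorem if $\int(EZ^2)^{1/2}d\mu<\infty$ and $t^2P(\|Z\|>t)\to0$; see Ledoux and Talagrand (1991, Theorem 10.10). By Minkowski's inequality the first condition implies $E\|Z\|^2<\infty$ and hence the second. Take $Z=f(\cdot-X_1)-g$ and $d\mu=V\,dx$ to get the first assertion.

By the Hoeffding decomposition, the function in the second assertion equals $\mathbb U_n-2(Df)*(\mathbb P_n-P)$, where $E\mathbb U_n^2\le\binom n2^{-1}k_a^2*g$ pointwise. The function $h=(k_a^2*f)^{1/2}$ satisfies $\|h\|_A\le Ca^{-1/2}\Pi$. Lemma 1 therefore yields $E\|\mathbb U_n\|_V\le C\Pi^2n^{-3/4}$. For the other term use (2.2) and $\|Df\|_A\le\omega_f(a)$. □

We now estimate $Dg$. Let $n\ge6$ and take three disjoint subsamples of size $m=\lfloor n/3\rfloor$, with empirical measures $\mathbb P^{(1)},\mathbb P^{(2)},\mathbb P^{(3)}$.

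The first subsample is used to estimate $f$. Fix an infinitely differentiable $\chi\ge0$ that vanishes outside $(-1,1)$ and whose shifts $\chi_j=\chi(\cdot-j)$ satisfy $\sum_j\chi_j^2=1$. Expanding $\chi_jf$ in a Fourier series of period $2\pi$ gives
$$f(x)=\frac1{2\pi}\sum_j\chi_j(x)\sum_{l\in\mathbb Z}\theta_{jl}e^{\mathrm ilx},\qquad\theta_{jl}=\int\chi_j(x)e^{-\mathrm ilx}\,dP(x).$$
Define $\hat\theta_{jl}$ by replacing $P$ with $\mathbb P^{(1)}$, and put $\hat p_j=\mathbb P^{(1)}(I_j)$. For an integer $1\le r\le\log_2m$ set
$$T=2^{-r}m,\qquad L_l=\log\max(1,|l|/T),\qquad\lambda_{jl}=(8\hat p_jL_l/m)^{1/2}.$$
Let $\tilde f_r$ be the above series with $\theta_{jl}$ replaced by
$$\tilde\theta_{jl}=\big(1-\lambda_{jl}/|\hat\theta_{jl}|\big)_+\hat\theta_{jl},$$
interpreted as zero if $\hat\theta_{jl}=0$. Since $|\hat\theta_{jl}|\le\hat p_j$, the series is a finite sum. It is real-valued.

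The second subsample turns these estimators into candidates for $Dg$. For $s=(r,b)$, with $b$ in the grid $\{n^{-1}\exp(-2^i):i=0,\dots,\lfloor2\log_2n\rfloor\}$, put
$$\hat d_s=D\big[\big(2\tilde f_r*\mathbb P^{(2)}-\tilde f_r*\tilde f_r\big)*k_b\big].$$

The third subsample selects a candidate. Let $\mathcal T$ consist of the $O(\log^4n)$ functions $\psi=V\operatorname{sign}(\hat d_s-\hat d_{s'})$. Let $Z(\psi)$ be the average of $(D\psi)(X_i+X_j)$ over the pairs $i<j$ in the third subsample. Let $\hat s$ be the first minimizer, in a fixed ordering, of
$$\Gamma(s)=\max_{\psi\in\mathcal T}\Big|\int\psi\hat d_s-Z(\psi)\Big|.$$
Our estimator is
$$\hat g=\hat g_a+\hat d_{\hat s}.$$

**LEMMA 3.** *Under (I),*
$$\|\hat d_{\hat s}-Dg\|_V\le3\min_s\|\hat d_s-Dg\|_V+o_p(n^{-1/2}).$$

PROOF. Let $\varepsilon_n=\max_{\psi\in\mathcal T}|Z(\psi)-\int\psi\,Dg|$. For every $s$,
$$\|\hat d_{\hat s}-\hat d_s\|_V\le\Gamma(\hat s)+\Gamma(s)\le2\Gamma(s)\le2\|\hat d_s-Dg\|_V+2\varepsilon_n.$$
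It remains to bound $\varepsilon_n$. Condition on the first two subsamples. As $k$ is symmetric, $Z(\psi)$ is a U-statistic with mean $\int\psi\,Dg$ and linear part
$$2\int\psi\,\big[(Df)*(\mathbb P^{(3)}-P)\big].$$
Since $|\psi|\le V$, (2.2) shows that the linear part is $o_p(n^{-1/2})$ uniformly in $\psi$. We have $|D\psi|\le CV$ and $EV^2(X_1)\le C\Pi^2$, so each degenerate part has second moment at most $C\Pi^4m^{-2}$. Their maximum is therefore $O_p(n^{-1}\log^2n)$. □

Together with Lemma 6 in Section 3, these lemmas give the main result.

**THEOREM 4.** *Let Assumption 1 and (I) hold, and put $J_n=J_n(\omega_f,\eta_g)$.*

(1) *If $J_n\to0$, then $\|\hat g-g-2\mathbb H_n\|_V=o_p(n^{-1/2})$, and $\sqrt n(\hat g-g)$ converges in distribution in $L_V$ to $\mathbb G$.*

(2) *If $J_n$ is bounded, then $\|\hat g-g\|_V=O_p(n^{-1/2})$.*

PROOF. Let $\bar J=\limsup J_n<\infty$. Fix $r$ and put $N=2^rn$. Let $t_n$ be the infimum of the $t\in[e^{-N},1/N]$ with $\eta_g(t)>N^{-1/2}$, and let $t_n=1/N$ if there are none. Then $J_N=\int_{t_n}^{1/N}\omega_f^2(t)\,dt/t$. For large $n$ the grid has points strictly below $t_n$. Let $b$ be the largest of them.

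If $t_n>e^{-N}$, then $\eta_g(b)\le N^{-1/2}$. If $t_n=e^{-N}$, then $J_N\ge(N-\log N)\,\omega_f^2(b)$, and we use $\eta_g\le C_f\omega_f$. In both cases
$$\sqrt n\,\eta_g(b)\le C_f2^{-r/2}\big(1+J_N^{1/2}\big).\tag{2.3}$$
The spacing of the grid and $nt_n\le1/2$ give $\log(t_n/b)\le\log(1/(nt_n))$. Since $\omega_f$ is nondecreasing,
$$\int_b^{1/n}\omega_f^2(t)\frac{dt}t\le2\int_{t_n}^{1/n}\omega_f^2(t)\frac{dt}t=2J_N+o(1).\tag{2.4}$$

With $u=\tilde f_r-f$ we have the identity
$$2\tilde f_r*\mathbb P^{(2)}-\tilde f_r*\tilde f_r=g+2(f+u)*(\mathbb P^{(2)}-P)-u*u.$$
Thus $\|\hat d_{(r,b)}-Dg\|_V$ is at most $C$ times
$$\eta_g(b)+\|(Df)*(\mathbb P^{(2)}-P)\|_V+\|u*(\mathbb P^{(2)}-P)\|_V+\|u*u*k_b\|_V.$$
Apply (2.3) to the first term and (2.2) to the second. For the third, apply (2.2) conditionally on $u$ and then (3.1). For the fourth, use (3.2) and (2.4). This gives
$$\limsup_n\sqrt n\,\Big(E\min_s\|\hat d_s-Dg\|_V^{1/2}\Big)^2\le C_f\big(2^{-r/2}+\bar J^{1/2}\big).$$
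Neither the left side nor $C_f$ depends on $r$. Let $r\to\infty$ and apply Markov's inequality and Lemmas 2 and 3. □

**DEFINITION 1.** A *modulus* is a positive nondecreasing function $\omega$ on $(0,1]$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. For moduli $\omega$ and $\eta$, the class $\mathcal F(\omega,\eta)$ consists of the densities that satisfy (I), $\omega_f=O(\omega)$ and $\eta_g=O(\eta)$.

**THEOREM 5.** *Let Assumption 1 hold, let $\omega$ and $\eta$ be moduli, and put $\bar J=\limsup_nJ_n(\omega,\eta)$.*

(1) *If $\bar J<\infty$, then $\hat g$ is root-n consistent in $L_V$ for every $f\in\mathcal F(\omega,\eta)$. If $\bar J=0$, then $\sqrt n(\hat g-g)$ converges in distribution in $L_V$ to $\mathbb G$ for every such $f$.*

(2) *Let $\check g_n$ be any sequence of $L_1$-valued estimators. If $\bar J>0$, there is a continuous, compactly supported $f\in\mathcal F(\omega,\eta)$ for which $\sqrt n(\check g_n-g)$ is not tight in $L_1$. If $\bar J=\infty$, then $f$ can be chosen so that $\sqrt n\|\check g_n-g\|_1$ is not bounded in probability.*

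Part (1) follows from Theorem 4. Indeed, if $\omega_f\le c\,\omega$ and $\eta_g\le c\,\eta$ for an integer $c$, then
$$J_n(\omega_f,\eta_g)\le c^2J_{c^2n}(\omega,\eta)+c^2\omega^2(1/n)\log c^2.$$
Part (2) is proved in Section 4. Since $V\ge1$, its conclusions carry over to $L_V$.

**REMARK 1.** Theorem 5 of Schick and Wefelmeyer (2007) assumes that $\int(1+|x|)^\alpha V^2(f+f^2)$ is finite for some $\alpha>1$. This implies (I) by (2.1) and Lemma 1. Each of their three smoothness conditions implies $\eta_g(t)=o(t^{1/2})$, so $J_n=0$ for large $n$. Thus Theorem 4 covers all their densities. The integrability requirement is strictly weaker. For $V=1$, Theorem 4 applies to $f(x)\propto(1+x^2)^{-1}\log^{-3}(2+x^2)$, which has no moment of order greater than one.

**REMARK 2.** We have $J_n(\omega_f,\eta_g)\to0$ if $\int_0^1\omega_f^2(t)\,dt/t<\infty$. The same holds if $\eta_g(t)=O(t^{1/2})$, for then $J_n=O(\omega_f^2(1/n))$. In view of (2.1), this proves the positive parts of Theorems 2 and 3.

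For the negative parts let $\ell_\beta(t)=(\log(e/t))^{-\beta}$ and $0<\gamma<1/2$. Then $J_n(\ell_{1/2},\ell_{1/2})\to\infty$ and $J_n(\ell_{1/4},t^\gamma)\to\infty$, and Theorem 5(2) applies. The intermediate case also occurs:
$$J_n(\ell_{1/2},t^\gamma)\to\log\frac1{2\gamma}.$$
Throughout this last class the root-n rate is attainable, but a limit law at that rate is not.

**REMARK 3.** With $\varphi$ as in Section 4, consider
$$f(x)=\frac{\varphi(x)}{2\pi}\Big(1+\sum_{j\ge2}j^{-2}\cos(2^jx)\Big).$$
Theorem 2 applies with $\beta=3/2$. The Fourier transform of $g$ at $2^j$ equals $j^{-4}/4$. Hence $g$ is not $L_1$-Hölder of any order. For any fixed kernel and $nb\to\infty$, the bias of $\hat g_b$ has $L_1$-norm at least a constant times $(\log n)^{-4}$. So the bias correction cannot be omitted.

## 3. Thresholding of local Fourier coefficients

In this section (I) holds. We write $h^\wedge(y)=\int h(x)e^{-\mathrm iyx}dx$. Indices $j$ with $p_j=0$ contribute nothing almost surely and are omitted. By the definition of $\theta_{jl}$ and Parseval's identity,
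$$|\theta_{jl}|\le p_j,\qquad\sum_l|\theta_{jl}|^2\le2\pi q_j^2.$$

**LEMMA 4.** *For $y\ge1$,*
$$\sum_jv_j\Big(\sum_{|l|>y}|\theta_{jl}|^2\Big)^{1/2}\le C\big(\omega_f(1/y)+\|f\|_A/y\big).$$

PROOF. Let $f_j=\chi_jf$. The function $f_j-f_j*k_{1/y}$ is supported in an interval of length $4<2\pi$. Its Fourier transform at $l$ is $\theta_{jl}(1-k^\wedge(l/y))$, and $1-k^\wedge(l/y)\ge1-\sin1$ for $|l|>y$. By Parseval's identity, the $j$th square root is at most
$$C\int\|f_j(\cdot-s)-f_j\|_2\,k_{1/y}(s)\,ds.$$
For $|s|\le1$,
$$\|f_j(\cdot-s)-f_j\|_2\le\|(f(\cdot-s)-f)\mathbf 1_{I_j}\|_2+C|s|(q_{j-1}+q_j+q_{j+1}).$$
Multiply by $v_j$ and sum over $j$. □

**LEMMA 5.** *Let $u=\sum_ju_j$, where $u_j(x)=(2\pi)^{-1}\chi_j(x)\sum_le_{jl}e^{\mathrm ilx}$ and $\sum_jv_j(\sum_l|e_{jl}|^2)^{1/2}<\infty$. Let $0<b\le1$ and $z(y)=1/\max(1,b|y|)$. For any positive numbers $s_j$,*
$$\|u*u*k_b\|_V\le C\Big(\sum_jv_js_j\Big)\Big(\sum_lz^2(l)F_l^2\Big)^{1/2},\qquad F_l=\sum_j\frac{v_j|e_{jl}|^2}{s_j}.$$

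PROOF. The function $u_i*u_j*k_b$ is supported within distance 3 of $i+j$, and $|k_b^\wedge|\le z$. Its $V$-norm is therefore at most $Cv_iv_j\|z\,u_i^\wedge u_j^\wedge\|_2$. Sum over $(i,j)$ and apply the Cauchy–Schwarz inequality with weights $v_is_iv_js_j$. This gives
$$\|u*u*k_b\|_V\le C\Big(\sum_jv_js_j\Big)\Big\|z\sum_j\frac{v_j|u_j^\wedge|^2}{s_j}\Big\|_2.$$
Since $\chi^\wedge$ decreases rapidly, $|u_j^\wedge(y)|^2\le C\sum_l|e_{jl}|^2|\chi^\wedge(y-l)|$. Also $z(y)\le z(l)(1+|y-l|)$. The function inside the last norm is thus at most
$$C\sum_lz(l)F_l\,(1+|y-l|)^{-2}.$$
Its square is at most $C\sum_lz^2(l)F_l^2(1+|y-l|)^{-2}$. Integrate over $y$. □

**LEMMA 6.** *Fix $r\ge1$, let $u=\tilde f_r-f$, and let $0<b=b_n\le1/n$. As $n\to\infty$,*
$$E\|u\|_A\le C_f2^{-r/2}+o(1),\tag{3.1}$$
$$\sqrt n\,\big(E\|u*u*k_b\|_V^{1/2}\big)^2\le C_f\Big[2^{-r/2}+\Big(\int_b^{1/n}\omega_f^2(t)\frac{dt}t\Big)^{1/2}\Big]+o(1).\tag{3.2}$$
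*The constants do not depend on $r$.*

PROOF. Let $\operatorname{pr}$ be the projection of $\mathbb C$ onto the disc of radius $\lambda$ about zero. Soft thresholding is the map $S=\operatorname{id}-\operatorname{pr}$. Both maps are 1-Lipschitz. For $\xi'=\operatorname{pr}(\xi)$ we have $S(\vartheta+\xi')-\vartheta=\operatorname{pr}(\xi')-\operatorname{pr}(\vartheta+\xi')$. Consequently
$$|S(\vartheta+\xi)-\vartheta|\le\min(|\vartheta|,2\lambda)+(|\xi|-\lambda)_+.$$
Put $\rho_j=\hat p_j/p_j$, $\xi_{jl}=\hat\theta_{jl}-\rho_j\theta_{jl}$ and $\zeta_{jl}=(|\xi_{jl}|-\lambda_{jl})_+$. Taking $\vartheta=\rho_j\theta_{jl}$, we see that $e_{jl}=\tilde\theta_{jl}-\theta_{jl}$ satisfies
$$|e_{jl}|\le2|\rho_j-1||\theta_{jl}|+\min(|\theta_{jl}|,2\lambda_{jl})+\zeta_{jl}.\tag{3.3}$$

Given which observations fall in $I_j$, the variable $m\hat\theta_{jl}$ is a sum of $m\hat p_j$ independent terms of modulus at most one and mean $\theta_{jl}/p_j$. Hoeffding's inequality for the real and imaginary parts gives
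$$P\big(|\xi_{jl}|>x(\hat p_j/m)^{1/2}\mid\hat p_j\big)\le4e^{-x^2/4},\qquad x>0.$$
The corresponding probability for $\zeta_{jl}$ is at most $4e^{-2L_l}e^{-x^2/4}$. Since $\sum_le^{-2L_l}\le CT$, it follows that
$$E\Big[\sum_l\zeta_{jl}^2\,\Big|\,\hat p_j\Big]\le\frac{CT\hat p_j}m,\qquad E\Big[\sum_l\zeta_{jl}^4\,\Big|\,\hat p_j\Big]\le\frac{CT\hat p_j^2}{m^2}.\tag{3.4}$$

We have $\|u\|_A\le C\sum_jv_j(\sum_l|e_{jl}|^2)^{1/2}$. The first term of (3.3) contributes at most $C\sum_jv_jq_j\min(2,(mp_j)^{-1/2})$ to the expectation. This tends to zero by dominated convergence. The second term vanishes for $|l|\le T$, so it contributes $o(1)$ by Lemma 4. By (3.4) the third contributes at most $C\Pi(T/m)^{1/2}$. This proves (3.1).

For (3.2), apply Lemma 5 with $s_j=\sqrt{p_j}+\sqrt{\hat p_j}$. Then $E\sum_jv_js_j\le2\Pi$. By the Cauchy–Schwarz inequality, it suffices to bound $\sqrt m\,E(\sum_lz^2(l)F_l^2)^{1/2}$ by the right side of (3.2). We treat the three terms of (3.3) separately, using Minkowski's inequality.

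Since $(\sum_l|\theta_{jl}|^4)^{1/2}\le Cp_jq_j$, the first term contributes at most
$$C\sum_jv_jq_j\,\sqrt m\,E\frac{(\hat p_j-p_j)^2}{p_js_j}.\tag{3.5}$$
Because $s_j\ge\sqrt{p_j}$, the factor multiplying $v_jq_j$ is at most $(mp_j)^{-1/2}$. It is also at most $\sqrt2$, because $s_j\ge|\hat p_j-p_j|^{1/2}$ and
$$E|\hat p_j-p_j|^{3/2}\le\big(E|\hat p_j-p_j|\;E|\hat p_j-p_j|^2\big)^{1/2}\le p_j(2/m)^{1/2}.$$
Hence (3.5) tends to zero by dominated convergence.

By (3.4), the third term contributes at most
$$C(T/m)^{1/2}\sum_jv_jE[\hat p_j/s_j]\le C\Pi\,2^{-r/2}.$$

For the second term we use the nonrandom bound
$$\min(|\theta_{jl}|,2\lambda_{jl})^2/s_j\le2|\theta_{jl}|(8L_l/m)^{1/2}.$$
With $\Theta_l=\sum_jv_j|\theta_{jl}|$, the contribution is at most $C(\sum_lz^2(l)L_l\Theta_l^2)^{1/2}$. Now
$$z^2(l)L_l\le\int_T^{1/b}\mathbf 1[|l|>y]\frac{dy}y+\mathbf 1[|l|>1/b].$$
By Minkowski's inequality, Lemma 4 bounds $(\sum_{|l|>y}\Theta_l^2)^{1/2}$. Therefore
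$$\sum_lz^2(l)L_l\Theta_l^2\le C\int_b^{1/T}\omega_f^2(t)\frac{dt}t+o(1).$$
For fixed $r$ the ratio $n/T$ is bounded, so the integral over $[1/n,1/T]$ tends to zero. □

## 4. Lower bounds

In this section $\omega$ and $\eta$ are moduli with $\bar J>0$, and $K$ is a positive number with $K^2<\bar J/54$. Constants $C$ do not depend on $K$. We perturb a smooth density by many oscillations whose frequencies cannot be found from $N$ observations, but which together change $g$ by an amount of order $KN^{-1/2}$. The first lemma chooses their amplitudes and frequency ranges. Put $T_j=N2^{2^j}$ for $j\ge0$.

**LEMMA 7.** *Along a sequence $N\to\infty$ there are finite families of numbers $\theta_s>0$ and $M_s\in\{T_0,T_1,\dots\}$ with the following properties. With $\tau^2=\sum_s\theta_s^2$, $\sigma^2=\sum_s\theta_s^4$ and $M=\max_sM_s$,*
$$\tau\to0,\qquad K^2/2\le N\sigma^2\le K^2,\qquad\sigma\le\eta(1/M),\qquad e^{6N\theta_s^2}\le M_s/N,\tag{4.1}$$
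$$\sum_s\theta_s^2\min(1,tM_s)^2\le4\omega^2(t),\qquad0<t\le1.\tag{4.2}$$

PROOF. Choose $L$ with $54K^2<L<\bar J$, and a large $n$ with $J_n(\omega,\eta)>L$. Split the integral (1.2) at $\exp(-n^{1/4})$. If the part to the right exceeds $L/2$, take $N=\lceil K^2\rceil n$. The range $[1/(2N),1/n]$ then contributes $o(1)$. Otherwise take $N=n^4$. In either case
$$\int_{\exp(-N^{1/4})}^{1/(2N)}\mathbf 1\big[\eta(t)>KN^{-1/2}\big]\,\omega^2(t)\frac{dt}t\ge L/3.$$

Let $j^*$ be the largest $j$ with $T_j\le\exp(N^{1/4})$ and $\eta(1/T_j)>KN^{-1/2}$. Define $d_j\ge0$ by $\omega^2(1/T_j)=d_j+\dots+d_{j^*}$ for $j\le j^*$. Since $\log(T_{j+1}/T_j)\le2^j$,
$$L/3\le\sum_{j\le j^*}2^j\omega^2(1/T_j)\le2\sum_{j\le j^*}2^jd_j.$$
Discard the $j$ with $d_j<4^{-j}$. This reduces $\sum2^jd_j$ by at most $\sum_j\min(2^{-j},2^j\omega^2(1/N))=o(1)$. For each retained $j$ take $\lfloor9Nd_j2^{-j}\rfloor$ indices $s$ with
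$$\theta_s^2=2^j/(9N),\qquad M_s=T_j.$$
As $4^{j^*}\le4N^{1/2}$, we get $N\sigma^2\ge L/54-o(1)$ and $\max_sN\theta_s^4\to0$. Remove indices one at a time until $N\sigma^2\le K^2$. Since $\tau\le\omega(1/N)$ and $2/3<\log2$, this gives (4.1).

The left side of (4.2) is at most the sum of $d_j\min(1,tT_j)^2$ over retained $j$. The terms with $T_j\ge1/t$ add up to at most $\omega^2(t)$. If there are other terms, let $i$ be the largest of their indices. For large $N$ all $d_j$ are at most one, so
$$\sum_{j<i}d_jT_j^2\le2T_i^2\,2^{-2^i}\le2T_i^24^{-i}\le2T_i^2d_i.$$
These terms therefore add up to at most $3t^2T_i^2\omega^2(1/T_i)\le3\omega^2(t)$. □

For functions of period $2\pi$, let $|\cdot|_p$ and $\langle\cdot,\cdot\rangle$ be the norms and the inner product for normalized Lebesgue measure. We write $R_l$ for the Fourier coefficients of $R$, and $\Delta_th=h(\cdot-t)-h$. Fix an infinitely differentiable $\varphi\ge0$ supported in $[-2\pi,2\pi]$ with $\sum_j\varphi(\cdot+2\pi j)=1$.

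Let $\kappa_s$ be uniform on the $M_s$ odd integers between $2M_s$ and $4M_s$, and let $\alpha_s$ be uniform on $[0,2\pi)$, all independent. Put
$$c_s(x)=\cos(\kappa_sx+\alpha_s),\qquad R=\tau\operatorname{Im}\prod_s\big(1+\mathrm i\theta_sc_s/\tau\big),\qquad w=\frac{\varphi R}{2\pi}.$$
Then $|R|\le e^{1/2}\tau$. Expanding the product gives
$$R(x)=\sum_\nu\gamma_\nu e^{\mathrm i\nu\cdot\alpha}e^{\mathrm i(\nu\cdot\kappa)x},\qquad\gamma_\nu=(-1)^{(|\nu|-1)/2}\,\tau\prod_{s:\,\nu_s\ne0}\frac{\theta_s}{2\tau}.\tag{4.3}$$
Here $\nu$ ranges over vectors with entries in $\{-1,0,1\}$ and an odd number $|\nu|$ of nonzero entries. All frequencies $\nu\cdot\kappa$ are odd, so $R$ has mean zero.

**LEMMA 8.** *For large $N$,*
$$E\sum_l(1+l^2/M^2)|R_l|^4\le C\sigma^2.\tag{4.4}$$
*For each $\delta>0$ there is a constant $C_\delta$, independent of $K$, such that for large $N$, with probability at least $1-\delta$,*
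$$\|\Delta_tw\|_2\le C_\delta\,\omega(t),\qquad\|\Delta_t(w*w)\|_2\le C_\delta\,\eta(t)\qquad\text{for all }0<t\le1.\tag{4.5}$$

PROOF. The inequality of Bonami (1970) states that, for independent symmetric signs $\epsilon_s$ and complex numbers $a_S$,
$$E\Big|\sum_Sa_S\prod_{s\in S}\epsilon_s\Big|^4\le\Big(\sum_S3^{|S|}|a_S|^2\Big)^2.$$
Multiplying each $e^{\mathrm i\alpha_s}$ by $\epsilon_s$ does not change their joint law, and $2^{|S|}$ vectors $\nu$ have support $S$. Hence
$$E\big[|R_l|^4\mid\kappa\big]\le\Big(\sum_{\nu\cdot\kappa=l}6^{|\nu|}\gamma_\nu^2\Big)^2.$$
If $l=\nu\cdot\kappa=\nu'\cdot\kappa$, then $1+l^2/M^2\le17\cdot2^{|\nu|+|\nu'|}$. If $\nu\ne\nu'$, fix a coordinate where they differ and condition on the other frequencies. This gives $P(\nu\cdot\kappa=\nu'\cdot\kappa)\le1/N$. The left side of (4.4) is thus at most 17 times
$$\sum_\nu144^{|\nu|}\gamma_\nu^4+\frac1N\Big(\sum_\nu12^{|\nu|}\gamma_\nu^2\Big)^2\le\tau^4\big(e^{18\sigma^2/\tau^4}-1\big)+\frac{e^{12}\tau^4}N.$$
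Since $\sigma^2\le\tau^4$ and $\tau^4/N=o(\sigma^2)$, this proves (4.4).

Hölder's inequality and the rapid decrease of $\varphi^\wedge$ give $|w^\wedge(y)|^4\le C\sum_l|R_l|^4|\varphi^\wedge(y-l)|$. By Plancherel's identity,
$$\begin{aligned}\|\Delta_t(w*w)\|_2^2&\le C\min(1,tM)^2\int(1+y^2/M^2)|w^\wedge(y)|^4dy\\&\le C\min(1,tM)^2\sum_l(1+l^2/M^2)|R_l|^4.\end{aligned}$$
As $\eta$ is a modulus, (4.1) yields $\sigma\min(1,tM)\le\eta(t)$. Markov's inequality now gives the second bound in (4.5) with probability at least $1-\delta/2$.

For the first bound, write $\log(1+\mathrm ix)=\mathrm ix+\varrho(x)$ for real $x$, so that $|\varrho'(x)|\le|x|$. The vector $(\theta_sc_s/\tau)_s$ has Euclidean norm at most one. The exponential is $e^{1/2}$-Lipschitz on the half-plane $\operatorname{Re}z\le1/2$. With $U=\sum_s\theta_sc_s$ we obtain, pointwise,
$$|\Delta_tR|\le C|\Delta_tU|+C\Big(\sum_s\theta_s^2(\Delta_tc_s)^2\Big)^{1/2}.$$
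The last term is at most $C\omega(t)$ by (4.2).

Let $U^{(j)}$ be the part of $U$ with $M_s=T_j$, and let $a_j^2$ be the sum of the corresponding $\theta_s^2$. Summing over these indices,
$$|U^{(j)}|_2^2=\frac{a_j^2}2+\sum_{s<s'}\theta_s\theta_{s'}\mathbf 1[\kappa_s=\kappa_{s'}]\cos(\alpha_s-\alpha_{s'}).$$
The summands are centered and uncorrelated, with total variance at most $a_j^4/(4T_j)$. Hence $|U^{(j)}|_2\le a_j$ for all $j$ with probability at least $1-\sum_j1/T_j\ge1-1/N$. The $U^{(j)}$ have disjoint spectra, so on this event (4.2) gives $|\Delta_tU|_2\le C\omega(t)$. Finally, $\|\Delta_tw\|_2\le C(|\Delta_tR|_2+t\tau)$, and $t\tau\le\omega(t)$ once $\tau\le\omega(1)$. □

**LEMMA 9.** *There are absolute constants $c,\delta>0$ with the following property. Let $f^*=\varphi(1+R^*)/(2\pi)$, where $R^*$ is a nonrandom real trigonometric polynomial with mean zero and $|R^*|\le1/4$. Given $(\kappa,\alpha)$, let $X_1,\dots,X_N$ be independent with density $f^*+w$. For large $N$, every $L_1$-valued statistic $\hat h$ satisfies*
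$$P\big(\|\hat h-w*w\|_1\ge cKN^{-1/2}\big)\ge4\delta.$$

PROOF. For large $N$ we have $e^{1/2}\tau\le1/4$, so $f^*+w$ is a density. The periodization $h^\#=2\pi\sum_jh(\cdot+2\pi j)$ has Fourier coefficients $h^\wedge(l)$ and satisfies $|h^\#|_1\le\|h\|_1$. Since $w^\#=R$, the function $Q=(w*w)^\#$ has coefficients $R_l^2$. By (4.4), $E|Q|_2^2\le C\sigma^2$.

We test against
$$\Psi(x)=\sum_s\theta_s^2e^{\mathrm i(\kappa_sx+2\alpha_s)},$$
for which $E|\Psi|_2^2=\sigma^2$ and $E|\Psi|_4^4\le2\sigma^4$. Let $\mathbf e_s$ be the $s$th unit vector. By (4.3), $E[R_{\kappa_s}^2e^{-2\mathrm i\alpha_s}\mid\kappa]$ is a sum of terms $\gamma_\nu\gamma_{\nu'}$ with $\nu+\nu'=2\mathbf e_s$. Such $\nu,\nu'$ have the same support, so every term is positive. The pair $\nu=\nu'=\mathbf e_s$ contributes $\theta_s^2/4$. Therefore
$$E\langle Q,\Psi\rangle\ge\sigma^2/4.\tag{4.6}$$

Let $Q^\circ$ and $\hat Q$ be obtained by clipping the values of $Q$ and $\hat h^\#$ to $[-B\sigma,B\sigma]$. Since $|Q-Q^\circ|\le(B\sigma)^{-1/2}|Q|^{3/2}$, Hölder's inequality gives
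$$E|\langle Q-Q^\circ,\Psi\rangle|\le(B\sigma)^{-1/2}\big(E|Q|_2^2\big)^{3/4}\big(E|\Psi|_4^4\big)^{1/4}\le\sigma^2/16\tag{4.7}$$
for a sufficiently large absolute constant $B$.

Next we show that $\hat Q$ is almost uncorrelated with $\Psi$. Define $R^{(s)}$ by omitting the $s$th factor in $R$, keeping $\tau$ unchanged. It has mean zero, and $|R^{(s)}|\le1/4$ and $|R-R^{(s)}|\le e^{1/2}\theta_s$. Let $E^{(s)}$ refer to the model in which $(\kappa,\alpha)$ has the same law but the data are generated with $R^{(s)}$. Under $E^{(s)}$, the likelihood ratio of the original model has second moment at most
$$(1+2e\theta_s^2)^N\le e^{6N\theta_s^2}\le M_s/N.$$
Under $E^{(s)}$ the data are also independent of $\kappa_s$. Parseval's identity then gives $E^{(s)}|\hat Q_{\kappa_s}|^2\le B^2\sigma^2/M_s$. By the Cauchy–Schwarz inequality, $E|\hat Q_{\kappa_s}|\le B\sigma N^{-1/2}$. Thus
$$E|\langle\hat Q,\Psi\rangle|\le B\tau^2\sigma N^{-1/2}=o(\sigma^2).\tag{4.8}$$

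From (4.6)–(4.8), $E|\langle Q^\circ-\hat Q,\Psi\rangle|\ge\sigma^2/8$ for large $N$. Consequently
$$\sigma^2/64\le E|Q^\circ-\hat Q|_2^2\le2B\sigma\,E\min\big(2B\sigma,\|\hat h-w*w\|_1\big).$$
It follows that $\|\hat h-w*w\|_1\ge\sigma/(256B)$ with probability at least $1/(512B^2)$. Now use (4.1). □

PROOF OF THEOREM 5(2). For a density $f$ define
$$\mathcal E_n(f)=\hat g_a+D\check g_n-2f*\mathbb P_n+f*f.$$
If $f$ is the true density and satisfies (I), Lemma 2 gives
$$\|\mathcal E_n(f)-D(\check g_n-g)\|_1=o_p(n^{-1/2}).$$
The operators $D$ have norm at most 2 on $L_1$ and tend to zero pointwise, hence uniformly on compact sets. Tightness of $\sqrt n(\check g_n-g)$ therefore implies $\sqrt n\|\mathcal E_n(f)\|_1=o_p(1)$. Root-n consistency implies $\sqrt n\|\mathcal E_n(f)\|_1=O_p(1)$.

Take $K_r=K$ if $\bar J<\infty$, and $K_r=r$ if $\bar J=\infty$. With $c,\delta$ from Lemma 9, it suffices to find a continuous, compactly supported $f\in\mathcal F(\omega,\eta)$ and $N_r\to\infty$ such that
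$$P_f\big(\sqrt{N_r}\,\|\mathcal E_{N_r}(f)\|_1\ge cK_r/4\big)\ge\delta\qquad\text{for large }r.\tag{4.9}$$

Start with $f_0=\varphi/(2\pi)$ and $t_0=N_0=1$. Suppose $f_{r-1}$ has been constructed and has the form required of $f^*$ in Lemma 9. For the random perturbation $w$ associated with $K_r$ and a large $N$,
$$\mathcal E_N(f_{r-1}+w)=\mathcal E_N(f_{r-1})-w*w-2w*(\mathbb P_N-f_{r-1}-w).$$
When the data have density $f_{r-1}+w$, the last term has expected $L_1$-norm at most $C\tau N^{-1/2}$. Apply Lemma 9 to the statistic $\mathcal E_N(f_{r-1})$, and use Lemma 8. We obtain $N_r>N_{r-1}$ and a realization $w_r$ satisfying (4.5) such that $f_r=f_{r-1}+w_r$ obeys
$$P_{f_r}\big(\sqrt{N_r}\,\|\mathcal E_{N_r}(f_r)\|_1\ge cK_r/2\big)\ge2\delta.\tag{4.10}$$

Put $h_r=f_r*f_r-f_{r-1}*f_{r-1}=2f_{r-1}*w_r+w_r*w_r$. Since $\tau\to0$, we can take $N_r$ so large that $\sup|R|\le2^{-r-2}$, $\|w_r\|_1\le2^{-r}N_{r-1}^{-2}$ and $2\|f_{r-1}'\|_2\|w_r\|_1\le\eta(1)$. The first requirement allows the induction to continue. The last, together with (4.5), gives
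$$\|\Delta_th_r\|_2\le(C_\delta+1)\eta(t),\qquad0<t\le1.\tag{4.11}$$
We can also require that, for $t_{r-1}\le t\le1$,
$$\|\Delta_tw_r\|_2\le2^{-r}\omega(t),\qquad\|\Delta_th_r\|_2\le2^{-r}\eta(t).\tag{4.12}$$
Both $\omega(t)/t$ and $\eta(t)/t$ tend to infinity as $t\to0$, since otherwise $\bar J=0$. As $w_r$ and $h_r$ are smooth, we can choose $0<t_r<t_{r-1}/2$ so that (4.12) holds for $t\le t_r$ as well. This completes the induction.

The $f_r$ converge uniformly to a continuous density $f$ supported in $[-2\pi,2\pi]$, which satisfies (I). For each $t$, (4.12) fails for at most one $r$, and for that $r$ we have (4.5) and (4.11). Summation gives $\|\Delta_tf\|_2=O(\omega(t))$ and $\|\Delta_tg\|_2=O(\eta(t))$. For functions supported in a fixed bounded interval, $\|\cdot\|_A$ and $\|\cdot\|_V$ are bounded by multiples of $\|\cdot\|_2$. Hence $f\in\mathcal F(\omega,\eta)$.

Finally, $\|f-f_r\|_1\le N_r^{-2}$. The laws of $N_r$ observations from $f$ and $f_r$ therefore differ by at most $1/N_r$ in total variation. Moreover, $\|\mathcal E_{N_r}(f)-\mathcal E_{N_r}(f_r)\|_1\le4N_r^{-2}$. Thus (4.10) implies (4.9). □
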